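# Delayed Q-learning has a stability margin of its own

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study constant step-size stochastic approximation of a Bellman fixed point when every update arrives $d$ steps late. For step size $\alpha$, put $\tau=\alpha(d+\frac12)$. How large can $\tau$ be if the iteration must be stable for every model and every discount factor? The contraction argument works up to $\tau\approx1/e$, and linearization predicts $\tau=1/2$. We prove that, for Markov decision processes, the limit lies strictly between these values, uniformly in $d$. For $\tau\le0.397$ we obtain global exponential stability and an $\mathcal O(\alpha)$ mean-square error, without assuming bounded iterates. For $\tau$ slightly below $1/2$ we construct a decision process on which the iteration diverges, although it converges under every fixed policy. Thus policy evaluation, optimal control and zero-sum games have three different delay margins.**

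***Index Terms*— stochastic approximation; Q-learning; time-delay systems; absolute stability**

## I. Introduction

Many reinforcement learning (RL) algorithms, including Q-learning [1], seek the fixed point $\theta^*$ of a map $T\colon\mathbb R^p\to\mathbb R^p$ from noisy evaluations of $T(\theta)-\theta$. When these evaluations are computed from an old copy of the parameters, as in parallel implementations [2], the algorithm takes the form

$$\theta_{n+1}=\theta_n+\alpha\big[T(\theta_{n-d})-\theta_{n-d}+\xi_{n+1}\big],\qquad n\ge d. \tag{1}$$

Here $d\ge1$ is the delay and $\theta_0,\dots,\theta_d$ are given.

Mahajan, Niculescu and Vidyasagar [3] showed that delayed iterations track a delay-differential equation (DDE). Their error bound assumes global stability of that DDE and uniform integrability of the iterates. They also observed that the fundamental limits of RL under delay are not understood. We study these limits for (1), requiring a guarantee that holds however close the discount factor is to one.

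Our main result concerns the critical values of $\tau=\alpha(d+\frac12)$ for zero-sum games, optimal control and policy evaluation. There is an absolute constant $\delta>0$ such that, for every $d\ge1$,

$$\frac1e<\tau_{\rm game}(d)\le0.375,\qquad 0.397\le\tau_{\rm ctrl}(d)\le\frac12-\delta,\qquad \tau_{\rm eval}(d)=\frac12. \tag{2}$$

The contribution is the pair of bounds on $\tau_{\rm ctrl}$. The other two margins serve as benchmarks.

The lower bound holds in a range where the algorithm gives negative weights to some past targets, so that it no longer preserves order. We use convexity of the Bellman operator to propagate one-sided bounds on an infinite family of weighted increments. The upper bound shows that the Kalman conjecture, that stability of all linearizations implies global stability, fails for delayed Bellman iterations.

Earlier work does not cover this regime. Tsitsiklis [4] allows very general delays in the target, but there the subtracted term is current, whereas in (1) it is stale too. The stability theorem of [5] uses vanishing step sizes. The finite-time analysis of [6] covers delayed updates and Markovian sampling. It assumes Euclidean strong monotonicity and restricts $\alpha d$ in proportion to the monotonicity constant, which vanishes as the discount factor tends to one.

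The constants $1/e$ and $1/2$ are classical for linear delay equations [7], [8]. One-sided comparisons for Bellman operators appear in [9]–[11], for order-preserving schemes. Our counterexample uses the maximum-norm growth of dispersive linear schemes, a phenomenon studied in [12]. We know of no earlier result separating the control margin from either classical constant.

Sec. II defines the margins and reviews the linear theory. Sec. III proves the stability theorem. Sec. IV constructs the counterexamples and completes the proof of (2). Sec. V lists what remains open.

*Notation.* $\|\cdot\|$ is the maximum norm and $[\![X]\!]=\mathbb E[\|X\|^2]^{1/2}$. Inequalities, absolute values, and the positive and negative parts $X^\pm$ are taken coordinatewise. For sequences on $\mathbb Z$, $*$ is convolution, $(\nabla f)_n=f_n-f_{n-1}$, and $f(z)=\sum_nf_nz^n$. The letters $c,C$ denote positive absolute constants that may change from line to line. We write $D=d+\frac12$.

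## II. A Motivating Example and Background

**Example 1** In a finite Markov decision process (MDP) with discount factor $\gamma$, the Bellman operator is

$$(\mathcal TQ)(s,a)=r(s,a)+\gamma\sum_{s'}P(s'\mid s,a)\max_{a'}Q(s',a').$$

Synchronous Q-learning with delayed temporal differences is (1) with $T=\mathcal T$.

Suppose instead that one state-action pair is updated per step, with learning rate $\beta$, and that the pairs are drawn independently from a positive distribution $\mu$. This is again (1), with $\alpha=\beta\mu_{\max}$ and $T=I+\operatorname{diag}(\mu/\mu_{\max})(\mathcal T-I)$.

In both cases $T$ is an order-preserving contraction in the maximum norm, and its coordinates are convex. These properties persist if the maximum is replaced by a log-sum-exp.

We distinguish three classes of order-preserving maximum-norm contractions:

- *evaluation*: the affine ones;
- *control*: those with convex coordinates;
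- *games*: all of them, including the Shapley operators of zero-sum games.

The *delay margin* of a class is the supremum of the values $\tau=\alpha D$ for which (1), with $\xi\equiv0$, converges for every map in the class, in every dimension and from all initial data. Each class is closed under

$$T\mapsto I+\lambda(T-I),\qquad0<\lambda\le1. \tag{3}$$

Hence the admissible values of $\tau$ form an interval.

Define the causal sequences $\phi$ and $h$ by

$$\phi(z)=\frac1{1-z+\alpha z^{d+1}},\qquad h(z)=\alpha z^{d+1}\phi(z).$$

Then $h(1)=1$ and

$$\frac1{h(e^{-s})}=1+\frac{2\sinh(s/2)}{\alpha}e^{Ds}. \tag{4}$$

Translate coordinates so that $\theta^*=0$, set $\theta_n=0$ for $n<0$, and put $u_n=T(\theta_n)$. Iteration (1) becomes

$$\theta=h*u+y,\qquad y=\phi*\iota, \tag{5}$$

where $\iota_n=(\nabla\theta)_n$ for $n\le d$ and $\iota_n=\alpha\xi_n$ for $n>d$.

The next two lemmas are discrete versions of facts in [7], [8].

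**Lemma 1** *We have $\tau_{\rm eval}(d)=1/2$. If $\tau\le1/2$, every noise-free evaluation iteration converges and $h$ decays exponentially. If $\tau>1/2$, the iteration diverges on some discounted deterministic cycle.*

PROOF An eigenvalue $\lambda$ of the linear part of $T$ has $|\lambda|<1$. Its mode is stable exactly when $1/h(z)=\lambda$ has no solution with $|z|\le1$. By (4),

$$|h(e^{-i\omega})|^{-2}=1+4\alpha^{-2}\sin(\omega/2)\big[\sin(\omega/2)-\alpha\sin D\omega\big].$$

Since $|\sin D\omega|\le2D|\sin(\omega/2)|$, this is at least one when $\tau\le1/2$. No root therefore crosses the unit circle in that range. For small $\alpha$, one root is $1+\alpha(1-\lambda)+\mathcal O(\alpha^2)$ and the others are large, so all lie outside the circle. Taking $\lambda=0$ gives the decay of $h$.

If $\tau>1/2$, the displayed expression is below one for small $\omega\ne0$. The image of the open unit disc under $1/h$ then meets that disc in a nonempty open set. This set contains a point $\gamma e^{2\pi ij/M}$, which is an eigenvalue of a discounted $M$-cycle. ∎

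**Lemma 2** *Suppose that $K_{n+1}=K_n-\alpha K_{n-d}$ for $n\ge0$, that $K_0=1$, and that $K_{-d},\dots,K_{-1}\ge0$. Write $K(z)=\sum_{n\ge0}K_nz^n$. Then*

$$\phi(z)=\frac{K(z)}{1-W(z)},\qquad W(z)=\alpha\sum_{n=1}^dK_{n-1-d}z^n,\qquad W(1)=1-K_d. \tag{6}$$

*In particular, $h\ge0$ whenever $\alpha\le\alpha_\circ:=d^d/(d+1)^{d+1}$.*

PROOF Multiplying $K(z)$ by $1-z+\alpha z^{d+1}$ gives (6). If $\alpha\le\alpha_\circ$, the equation $r^d(1-r)=\alpha$ has a root in $(0,1)$, and we take $K_n=r^n$. ∎

For $h\ge0$, equation (5) gives $\|\theta_n\|\le\gamma(h*\|\theta\|)_n+\|y_n\|$ for any $\gamma$-contraction. Convergence follows, so $\tau_{\rm game}(d)\ge D\alpha_\circ$. Moreover,

$$\log(eD\alpha_\circ)=-\int_0^{1/2}\log(1-t^2/D^2)\,dt\ge\frac1{24D^2}. \tag{7}$$

Thus $D\alpha_\circ$ decreases from $3/8$ to $1/e$ as $d$ increases. Sec. IV-B shows that contraction and order preservation alone give nothing beyond this value.

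## III. Convergence Analysis Beyond the Contraction Margin

We make the following assumptions.

**(A1)** $T$ preserves order and is a maximum-norm contraction with modulus $\gamma<1$.

**(A2)** Every coordinate of $T$ is convex.

**(A3)** The noise is adapted to a filtration $\{\mathcal F_n\}$ and satisfies

$$\mathbb E[\xi_{n+1}\mid\mathcal F_n]=0,\qquad\mathbb E[\|\xi_{n+1}\|^2\mid\mathcal F_n]\le\sigma^2+C_\xi\|\theta_{n-d}-\theta^*\|^2.$$

These hold in Example 1 when the rewards have finite variance. By (A1),

$$\|(T(\theta)-T(\theta'))^+\|\le\gamma\|(\theta-\theta')^+\|. \tag{8}$$

Call a summable sequence $G$ a *sawtooth* if it vanishes for $n<0$ and is positive and nonincreasing for $n\ge0$. In that case

$$(\nabla G*u)_n=G_0\Big(u_n-\sum_{j\ge1}m_ju_{n-j}\Big),\qquad m_j=\frac{G_{j-1}-G_j}{G_0},$$

and the $m_j$ are probability weights. Jensen's inequality and (8) give

$$\|(\nabla G*u)_n^+\|\le\gamma\|(\nabla G*\theta)_n^+\|. \tag{9}$$

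To iterate (9), we need a family of sawtooths such that convolving a member with $h$ gives a nonnegative combination of delayed members. We construct one at a particular step size $\alpha_\star>\alpha_\circ$.

### A. Reduction to a damped sinusoid

Set

$$N=8d+4,\qquad\nu=\frac\pi N,\qquad r=\frac{\sin d\nu}{\sin(d+1)\nu},\qquad\alpha_\star=\frac{r^d\sin\nu}{\sin(d+1)\nu}.$$

Then $D\nu=\pi/8$ and $\nu\le\pi/12\le d\nu$. Monotonicity of $(\sin t)/t$ and convexity of the cotangent give

$$\frac d{d+1}\le r=\exp\Big(-\int_{d\nu}^{(d+1)\nu}\cot t\,dt\Big)\le e^{-2.41\nu}. \tag{10}$$

The power series of $\log(t/\sin t)$ starts with $t^2/6$ and has nonnegative coefficients. Hence

$$\log\frac{\alpha_\star}{\alpha_\circ}\ge\frac{\nu^2}6\big[(d+1)^3-d^3-1\big]=\frac{\pi^2}{128}\Big(1-\frac1{4D^2}\Big).$$

Together with (7), this yields

$$D\alpha_\star\ge e^{\pi^2/128-1}>0.397. \tag{11}$$

Also $\alpha_\star\le\nu/\sin(\pi/8)$, so $\alpha_\star$, $\alpha_\circ$ and $\nu$ agree up to absolute factors. Until the proof of Theorem 1, we take $\alpha=\alpha_\star$.

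We have $1-re^{i\nu}=e^{-id\nu}\sin\nu/\sin(d+1)\nu$, and therefore $(re^{i\nu})^d(1-re^{i\nu})=\alpha$. Lemma 2 thus applies to

$$K_n=r^n\frac{\sin(n+d)\nu}{\sin d\nu}.$$

Here $|K_n|\le4r^n$, $r^d\ge1/e$ and $K_d=2r^d\cos d\nu>0.67$. Consequently $W(1/r)\le0.33e<0.9$, and (6) gives

$$|\phi_n|\le40r^n. \tag{12}$$

Put $b=2.1$ and $x=re^{b\nu}$. By (10), $r\le x\le e^{-0.31\nu}$, so $1-x$ is comparable to $\alpha$. Let $k$ be the causal sequence proportional to $x^{-n}K_n$ with $\sum_nk_n=1$. It is a sampled multiple of

$$S(t)=e^{-bt}\sin t.$$

With $q=e^{-b\pi}<0.00137$, we have $S(t+\pi)=-qS(t)$. We use the following elementary bounds:

- On $[0,\infty)$, $|S|\le0.1691$ and $|S'|\le1$. The integral of $|S|$ is at most $0.186$, and the total variation of $S$ is at most $0.34$.
- $S\ge0.127$ on $[0.26,0.84]$, and $S\ge0.16$ on $[0.32,0.59]$. By log-concavity, only the endpoints need checking.

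**Lemma 3** *The normalizing factor in $k$ is positive, and*

$$\sum_nk_n^-\le0.0019,\qquad k_0\ge0.7\nu,\qquad|k(z)|^{-2}\ge1+\frac{|1-z|^2}{6\nu^2}\quad(|z|=1).$$

PROOF Let $\zeta=e^{(-b+i)\nu}$ and $\varphi=d\nu-\arg(1-\zeta)$. Since

$$0<\tan(\varphi-d\nu)=\frac{\sin\nu}{e^{b\nu}-\cos\nu}\le\frac1b,$$

we have $\varphi\in[0.26,0.84]$. Summing geometric series gives

$$\sum_{j\ge0}e^{-bj\nu}\sin(j+d)\nu=\frac{\sin\varphi}{|1-\zeta|}>0,\qquad\sum_{j\ge n}k_j=\frac{S(n\nu+\varphi)}{S(\varphi)}.$$

A negative $k_n$ requires $n\nu+\varphi>\pi$. The upward variation of $S$ on $[\pi,\infty)$ is at most $0.1691q/(1-q)$. Dividing by $S(\varphi)\ge0.127$ proves the first bound.

Next, $|1-\zeta|^2=2e^{-b\nu}(\cosh b\nu-\cos\nu)\ge e^{-b\nu}(1+b^2)\nu^2$. Using $\varphi\le d\nu+\arctan(1/b)$, we get

$$k_0=\frac{|1-\zeta|\sin d\nu}{\sin\varphi}\ge\nu\,\frac{e^{-b\nu/2}(1+b^2)}{b+\cot d\nu}\ge0.7\nu.$$

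Finally, $k(z)$ is proportional to $(1-\lambda z)/[(1-\zeta z)(1-\bar\zeta z)]$, where

$$0\le\lambda=e^{-b\nu}\frac{\sin(d-1)\nu}{\sin d\nu}\le e^{-4.5\nu}.$$

Put $v=|1-z|^2$, $Y=\zeta/(1-\zeta)^2$ and $Y_1=\lambda/(1-\lambda)^2\le(4.5\nu)^{-2}$. On the unit circle,

$$|k(z)|^{-2}=\frac{|1+Yv|^2}{1+Y_1v}\ge1+(2\operatorname{Re}Y-Y_1)v.$$

For $s=(b-i)\nu$ we have $|s|<0.61$ and

$$Y=\frac1{4\sinh^2(s/2)}=\sum_{j\in\mathbb Z}\frac1{(s+2\pi ij)^2}.$$

The terms with $j\neq0$ have total modulus at most $\frac1{12}(1-\frac{0.61}{2\pi})^{-2}<0.103$. Therefore

$$\nu^2(2\operatorname{Re}Y-Y_1)\ge\frac{2(b^2-1)}{(b^2+1)^2}-0.206\nu^2-\frac1{4.5^2}>\frac16.\qquad∎$$

### B. An invariant family of sawtooths

We absorb the oscillating tail of $k$ into the shape of the sawtooth. Each adjustment is a second difference, which prevents repeated adjustments from accumulating.

Let $S_+(t)=S(t)\mathbb 1\{t\ge0\}$ and

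$$R(t)=S_+(t)-2S_+(t+\pi)+S_+(t+2\pi).$$

Then $R=0$ on $(-\infty,-2\pi]$, $R(t)=S(t+2\pi)$ on $[-2\pi,-\pi]$, and

$$R(t)=(1+q)^2S(t)-S(t)\mathbb 1\{t<0\},\qquad t\ge-\pi. \tag{13}$$

In particular, $|R|\le0.1691(2+q)$ and $R$ is $(2+q)$-Lipschitz.

A *correction* is a sequence $\chi_n=AR(n\nu-t_0)$ with $0\le A\le0.014$ and $t_0\in\mathbb R$. Let $\mathcal P$ consist of the sequences on $\mathbb Z$ of the form

$$g=1+\sum_{j=0}^Jk^{*j}*\chi^{(j)},$$

where $J$ is finite and each $\chi^{(j)}$ is a correction. The set $\mathcal P$ is invariant under shifts. It is also invariant under $g\mapsto k*g+\chi$ for every correction $\chi$.

**Lemma 4** *Every $g\in\mathcal P$ satisfies $|g_n-1|\le1/6$ and $|(\nabla g)_n|\le0.24\nu$. Hence*

$$|g_{n+1}/g_n-1|\le0.288\nu. \tag{14}$$

PROOF A correction has transform $(1-z^{-N})^2\rho(z)$, where $\rho_n=AS_+(n\nu-t_0)$. The bounds on $S$ give

$$\|\rho\|_1\le A(0.186/\nu+0.34)\le0.28A/\nu,\qquad\|\nabla\rho\|_1\le0.34A.$$

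By Lemma 3, for $|z|=1$ and $z\ne1$,

$$\sum_{j\ge2}|k(z)|^j\le\frac2{|k(z)|^{-2}-1}\le\frac{12\nu^2}{|1-z|^2}.$$

The mean of $|1-z^N|^2/|1-z|^2$ over the unit circle is $N$. By Fourier inversion, the terms with $j\ge2$ contribute at most $12\pi\nu\max_j\|\rho^{(j)}\|_1$ to $|g-1|$. Likewise, they contribute at most $12\pi\nu\max_j\|\nabla\rho^{(j)}\|_1$ to $|\nabla g|$.

For $j=0,1$, use the bounds on $R$ and $(2+q)(1+\|k\|_1)\le4.02$. Altogether,

$$|g_n-1|\le0.014\,(12\pi\cdot0.28+4.02\cdot0.1691)<1/6,$$

$$|(\nabla g)_n|\le0.014\,(12\pi\cdot0.34+4.02)\,\nu<0.24\nu.\qquad∎$$

Let $\mathcal G$ be the set of positive multiples of the sequences $x^ng_n\mathbb 1\{n\ge0\}$ with $g\in\mathcal P$. By (14) and $x\le e^{-0.31\nu}$, all its members are sawtooths.

**Lemma 5** *For each $G\in\mathcal G$ there are countably many $c_i\ge0$, $G^i\in\mathcal G$ and integers $s_i\ge1$ such that*

$$(h*G)_n=\sum_ic_iG^i_{n-s_i},\qquad n\in\mathbb Z. \tag{15}$$

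PROOF Let $G_n=x^ng_n\mathbb 1\{n\ge0\}$. For $n\ge-1$, write

$$F_n:=\sum_{j=0}^nk_{n-j}g_j=(k*g)_n-\beta_n,\qquad\beta_n=\sum_{j\ge1}k_{n+j}g_{-j}.$$

The sequence $\beta$ is a damped sinusoid with the same frequency and decay as $k$. Also $\beta_{-1}=(k*g)_{-1}>0$, because $k*g\in\mathcal P$. We can therefore write

$$\beta_n=-A(1+q)^2S(n\nu-t_0),\qquad A>0,\quad-\pi<-\nu-t_0<0.$$

Lemmas 3 and 4 give $\beta_n\ge-\frac76\cdot0.0019$. Since $\nu<0.27$, some $n\ge0$ has $n\nu-t_0\in[0.32,0.59]$. It follows that $0.16A\le\frac76\cdot0.0019$, so $A<0.014$.

Thus $\chi_n=AR(n\nu-t_0)$ is a correction, and $\tilde g=k*g+\chi$ belongs to $\mathcal P$. By (13),

$$F_n=\tilde g_n-B_n,\qquad B_n=-AS(n\nu-t_0)\mathbb 1\{n\nu<t_0\},\qquad n\ge-1.$$

The sequence $B$ is positive and log-concave on an initial interval, and zero afterwards. Hence $B_{n+1}\le(B_0/B_{-1})B_n$. From $F_{-1}=0$ and $F_0=k_0g_0$ we obtain

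$$\frac{B_0}{B_{-1}}=\frac{\tilde g_0-k_0g_0}{\tilde g_{-1}}\le1-\frac67\Big(0.7\cdot\frac56-0.24\Big)\nu<1-0.29\nu.$$

Comparison with (14) shows that $B_n/\tilde g_n$ is nonincreasing. So $U_n=F_n/\tilde g_n$ is nondecreasing, with $U_{-1}=0$, and

$$x^nF_n=\sum_{s\ge0}(U_s-U_{s-1})x^s\cdot x^{n-s}\tilde g_n\mathbb 1\{n\ge s\}.$$

The left side is a positive multiple of the $n$th coefficient of $K(z)G(z)$. By shift invariance of $\mathcal P$, the right side is a nonnegative combination of translates of members of $\mathcal G$.

To obtain $h*G$, multiply by $\alpha z^{d+1}/(1-W(z))$. This series has nonnegative coefficients and no constant term, which proves (15). ∎

### C. The error bound

Let $E_n=(1-x)x^n\mathbb 1\{n\ge0\}$. This is a probability sequence in $\mathcal G$. Repeated use of (15), together with (12), gives

$$E*h^{*j}\ge0\quad(j\ge0),\qquad|h|\le CE. \tag{16}$$

Consider weights

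$$w_n=a_0+a_1e^{-c(1-\gamma)\alpha n},\qquad n\in\mathbb Z,\quad a_0,a_1\ge0.$$

Both $E$ and $h$ have sum one and are bounded by $C\alpha x^n$. We can therefore fix an absolute $c$ so small that

$$h*w\le\kappa w,\qquad E*w\le\kappa w,\qquad\kappa:=1+(1-\gamma)/5. \tag{17}$$

Note that $\gamma\kappa^2\le1-(1-\gamma)/2$.

**Lemma 6** *Assume (A1) and (A2). If $[\![y_m]\!]\le w_m$ for all $m\le n$ in (5), then $[\![\theta_n]\!]\le C(1-\gamma)^{-2}w_n$.*

PROOF All indices $m$ below are at most $n$.

*Increments.* We claim that, with $\Lambda=C\alpha/(1-\gamma)$,

$$[\![(\nabla G*\theta)_m^+]\!]\le\Lambda(G*w)_m\qquad\text{for all }G\in\mathcal G. \tag{18}$$

Lemma 4 gives $G_0\le C\alpha\sum_jG_j$ and $|(\nabla G)_j|\le C\alpha G_j$ for $j\ge1$. Since $w$ is nonincreasing, $|\nabla G|*w\le C\alpha\,G*w$.

The claim is trivial for $m<0$. If it holds before time $m$, then (5), (15) and (9) bound its left side by

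$$\gamma\Lambda\sum_ic_i(G^i*w)_{m-s_i}+C\alpha(G*w)_m.$$

The sum equals $(G*h*w)_m$, which is at most $\kappa(G*w)_m$. The choice of $\Lambda$ closes the induction.

*Upper bound.* The identity $1-E(z)=\frac x{1-x}(1-z)E(z)$ gives

$$\theta=(E*h)*u+E*y+\frac x{1-x}\nabla E*\theta.$$

By (8), (16) and (18),

$$[\![\theta_m^+]\!]\le\gamma\sum_{j\ge1}(E*h)_j[\![\theta_{m-j}^+]\!]+\frac C{1-\gamma}w_m.$$

Induction using (17) yields $[\![\theta_m^+]\!]\le C(1-\gamma)^{-2}w_m$.

*Averaged lower bound.* Each $E^{(j)}=E*h^{*j}$ is a probability sequence. By (5) and Jensen's inequality,

$$(E^{(j)}*\theta)_n\ge T\big((E^{(j+1)}*\theta)_n\big)+(E^{(j)}*y)_n.$$

Take negative parts, apply (8), and iterate in $j$. Since $(E^{(j)}*\theta)_n=0$ for $j>n$, we get

$$[\![(E*\theta)_n^-]\!]\le\sum_{j\ge0}\gamma^j\kappa^{j+1}w_n\le\frac C{1-\gamma}w_n.$$

*Combining the bounds.* We have $|u|=2u^+-u$ and $(E*u)_n\ge T((E*\theta)_n)$. Thus (5), (8) and $|h|\le CE$ imply

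$$\|\theta_n\|\le C\sum_{j\ge0}E_j\|\theta_{n-j}^+\|+C\|(E*\theta)_n^-\|+\|y_n\|.$$

The preceding estimates complete the proof. ∎

**Theorem 1** *There are absolute constants $c,C>0$ with the following property. Assume (A1)–(A3) and*

$$\alpha\big(d+\tfrac12\big)\le0.397,\qquad\alpha C_\xi\log(2p)\le c(1-\gamma)^4.$$

*Let $R_0=\max_{0\le j\le d}\|\theta_j-\theta^*\|$. Then, for all $n\ge0$,*

$$\mathbb E\big[\|\theta_n-\theta^*\|^2\big]^{1/2}\le\frac C{(1-\gamma)^2}\Big(R_0e^{-c(1-\gamma)\alpha n}+\sigma\sqrt{\alpha\log(2p)}\Big). \tag{19}$$

PROOF By (11), $\alpha<\alpha_\star$. If $\alpha>\alpha_\circ$, apply (3) with $\lambda=\alpha/\alpha_\star$ and multiply the noise by $\lambda$. This rewrites the iteration with step size $\alpha_\star$. It changes $\alpha$ and $1-\gamma$ by at most absolute factors.

If $\alpha\le\alpha_\circ$, Lemma 2 gives $\phi\ge0$. The recursion for $\phi$ then shows that it is nonincreasing on $n\ge0$ and that $\phi_n\le(1-\alpha)^{n-d}$. Hence $h*w\le\kappa w$ for small $c$. The conclusion of Lemma 6 now follows directly from $h\ge0$ and contraction.

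In both cases, we have the conclusion of Lemma 6, with constant $\Gamma=C(1-\gamma)^{-2}$. We also have $|\phi_n|\le Ce^{-c_0\alpha n}$ for an absolute $c_0>0$. Take $c\le c_0/2$ in the definition of $w$.

Let $\vartheta_n=\theta_{\min(n,d)}$. The initial data contribute $\phi*\nabla\vartheta=\vartheta-h*\vartheta$ to $y$. Since $h(1)=1$ and $\vartheta$ is constant from time $d$ on, this contribution has norm at most $CR_0e^{-c_0\alpha n}$.

For the noise, recall from [13] that martingale differences $X_j$ in $\ell_m$, $m\ge2$, satisfy

$$\mathbb E\Big\|\sum_jX_j\Big\|_m^2\le(m-1)\sum_j\mathbb E\|X_j\|_m^2.$$

Taking $m=2+\log p$ gives the same inequality in the maximum norm, with factor $C\log(2p)$.

Suppose inductively that $[\![y_j]\!]\le w_j$ for $j<n$. Then $[\![\theta_j]\!]\le\Gamma w_j$ for $j<n$. The martingale inequality and (A3) yield

$$[\![y_n]\!]\le CR_0e^{-c_0\alpha n}+C\sqrt{\alpha\log(2p)}\,\big(\sigma+\sqrt{C_\xi}\,\Gamma w_n\big).$$

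The second step-size condition makes the coefficient of $w_n$ at most $1/2$. Choosing $a_1=2CR_0$ and $a_0=2C\sigma\sqrt{\alpha\log(2p)}$ closes the induction and proves (19). ∎

**Remark 1** The second step-size condition is vacuous when $C_\xi=0$. It also holds for all small $\alpha$ in the regime of [3], where $\alpha d$ stays fixed. No prior bound on the iterates is needed.

**Remark 2** Set $\xi\equiv0$ and let $d\to\infty$ with $\tau$ fixed. The Euler approximations converge on compact time intervals, and the constants in (19) do not depend on $d$. Hence the DDE $\dot\theta(t)=T(\theta(t-\tau))-\theta(t-\tau)$ is globally exponentially stable for $\tau\le0.397$. This verifies the DDE stability hypothesis of [3] for every discounted MDP in that range.

## IV. An Application: Separating the Three Margins

### A. A divergent MDP whose policies are all stable

Near $\tau=1/2$, repeated convolution with $h$ changes the phases of slow oscillations while barely damping them. A long chain of states can therefore focus a nearly flat signal into a tall peak. Maximization over actions can rebuild the flat signal from attenuated translates of that peak. Closing this loop produces growth.

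**Theorem 2** *There is an absolute constant $\delta>0$ with the following property. For every $d\ge1$ and $\tau\in[\frac12-\delta,\frac12]$, there is a finite discounted MDP with zero rewards for which (1), with $T=\mathcal T$ and $\xi\equiv0$, has an exponentially growing solution. If the maximum in $\mathcal T$ is replaced by any fixed randomized policy, all solutions converge.*

PROOF The last assertion follows from Lemma 1. We construct the growing solution in three steps.

*Step 1: A nearly flat signal is a maximum of peaks.* For an integer $J\ge4$, define

$$\Phi(\omega)=\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)e^{ij\omega},\qquad\psi(\omega)=\frac1J\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)^2e^{ij\omega}.$$

The Fejér kernel $\Phi$ is nonnegative and has mean one. Also $2/3\le\psi(0)=\max\psi\le1$, and

$$\psi''(\omega)\le-cJ^2\quad(|\omega|\le1/J),\qquad\psi(\omega)\le\psi(0)-c\quad(1/J\le|\omega|\le\pi). \tag{20}$$

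The first bound uses $\cos j\omega\ge\cos1$. For the second, keep only the terms $|j|\le J/2$ in $\psi(0)-\psi(\omega)$. If $|\omega|\le2\pi/J$, use $1-\cos j\omega\ge2j^2\omega^2/\pi^2$. Otherwise use $|\sum_{|j|\le J/2}\cos j\omega|\le\pi/|\omega|\le J/2$.

Let $v$ be a real trigonometric polynomial of degree below $J$ with $|v-1|\le\epsilon$. Bernstein's inequality gives $|v''|\le\epsilon J^2$. Fix a sufficiently small absolute $\epsilon<1/50$.

By (20), the function $\omega\mapsto\frac14\psi(\omega-s)-v(\omega)$ attains its maximum, modulo $2\pi$, only in $|\omega-s|<1/J$. It is strictly concave there. Its maximizer $X(s)$ is therefore unique and continuous in $s$. Since $|X(s)-s|<1/J$, the map $X$ is onto $\mathbb R$.

Consequently, for every $\omega_0$ there are $s$ and $m$ such that

$$v(\omega)\ge\tfrac14\big(1+\psi(\omega-s)\big)+m(1+1/J)\quad\text{for all }\omega,\ \text{with equality at }\omega_0. \tag{21}$$

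Comparing $\omega=\omega_0$ with $\omega=s$ gives $\psi(\omega_0-s)\ge\psi(0)-8\epsilon>1/2$. The equality in (21) then gives $0\le m\le0.65$.

*Step 2: The filter focuses such a signal.* Weyl's theorem [14], applied with the irrational leading coefficient $1/(2\pi)$, states that

$$\sup_\omega\Big|\sum_{j=1}^ne^{i(j^3+j\omega)}\Big|=o(n).$$

By averaging symmetric partial sums, we can fix an absolute $J$ such that

$$\sup_\omega\Big|\frac1J\sum_{|j|<J}\Big(1-\frac{|j|}J\Big)e^{i(j^3+j\omega)}\Big|\le\frac\epsilon3. \tag{22}$$

For $\tau\in[0.49,0.5]$ we have $\alpha\le1/3$. Expanding (4) at zero gives, uniformly in $d$,

$$-\log h(e^{-\alpha s})=s+(\tau-\tfrac12)s^2-\kappa_3s^3+\mathcal O(|s|^4),$$

where $\kappa_3=\tau-\tau^2/2-1/3-\alpha^2/24\in[0.03,0.05]$.

Given a small $t_0>0$, choose an integer $M\ge2J$ with $t=2\pi/(\alpha M)\in[t_0/2,t_0]$. Put $L=\lceil1/(\kappa_3t^3)\rceil$. For $|j|<J$,

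$$h(e^{-2\pi ij/M})^{-L}=\exp\big(iLtj+ij^3+\mathcal O(\delta J^2/t_0+t_0J^4)\big). \tag{23}$$

For $\lambda\ge1$, let $\mathsf H$ be the linear operator that multiplies $e^{ij\omega}$ by $h(\lambda^{-1}e^{-2\pi ij/M})$. Define the real trigonometric polynomial

$$v=\mathsf H^{-L}(1+\Phi/J).$$

The term $iLtj$ in (23) only translates $v$. Choose first $t_0$ and then $\delta\le0.01$ as sufficiently small absolute constants. Equations (22) and (23) then give $|v-1|\le2\epsilon/3$ at $\lambda=1$. By continuity, we may fix $\lambda>1$ with $|v-1|\le\epsilon$.

*Step 3: The MDP.* Write $\omega_j=2\pi j/M$. For $a\in\mathbb Z_M$, let $s_a,m_a$ satisfy (21) with equality at $\omega_a$. Define

$$P_a(l)=\frac{\frac14\Phi(\omega_l-s_a)+m_a}{0.9M},\qquad l\in\mathbb Z_M.$$

These numbers are nonnegative and sum to at most one.

Take $\gamma=0.9^{1/L}$ and zero rewards. The states are the pairs $(\ell,j)$ with $0\le\ell<L$ and $j\in\mathbb Z_M$, together with an absorbing state.

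- For $\ell\ge1$, state $(\ell,j)$ has one action, which leads to $(\ell-1,j)$.
- At $(0,j)$, action $a\in\mathbb Z_M$ leads to $(L-1,j-l)$ with probability $P_a(l)$. The remaining probability goes to the absorbing state.

Set $Q_n=0$ at the absorbing state, and

$$Q_n(\ell,j)=\lambda^n\gamma^\ell(\mathsf H^\ell v)(\omega_{n+j})\qquad(\ell\ge1),$$

$$Q_n((0,j),a)=\lambda^n\gamma^L\sum_lP_a(l)(\mathsf H^Lv)(\omega_{n+j-l}).$$

Averaging over the grid is exact for trigonometric polynomials of degree below $M$. Since $M\ge2J$ and $\mathsf H^Lv=1+\Phi/J$,

$$Q_n((0,j),a)=\lambda^n\Big[\tfrac14\big(1+\psi(\omega_{n+j}-s_a)\big)+m_a(1+1/J)\Big].$$

By (21), the maximum over $a$ is exactly $\lambda^nv(\omega_{n+j})$.

Convolution with $h$ maps $\lambda^nf(\omega_n)$ to $\lambda^n(\mathsf Hf)(\omega_n)$. Hence $Q=h*\mathcal T(Q)$ on $\mathbb Z$, so $Q$ solves the noise-free iteration. Finally, $\|Q_n\|\ge(1-\epsilon)\lambda^n$. ∎

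### B. The benchmark for games

The following construction shows that (A2) cannot be dropped from Theorem 1.

**Lemma 7** *If $\alpha>\alpha_\circ$ and $\tau\le1/2$, the noise-free iteration has a nonconstant periodic solution for the Shapley operator of some finite discounted zero-sum game.*

PROOF Let $\Delta(n)=\frac M\pi|\sin(\pi n/M)|$. Call an $M$-periodic sequence $v$ *admissible* if $|v_n-v_m|\le\Delta(n-m)$ for all $n,m$. We claim that, for large $M$, each lag $1\le\ell\le M/2$ has an admissible $v$ with

$$(h*v)_\ell-(h*v)_0>\Delta(\ell). \tag{24}$$

Since $\alpha>\alpha_\circ$, the rational function $f(z)=h(z)(1+\dots+z^{\ell-1})$ has poles, but none on the positive real axis. A power series with nonnegative coefficients is singular at its radius of convergence (Pringsheim's theorem). Hence $f$ has a negative coefficient, and $\|f\|_1>f(1)=\ell$. In particular, we may fix $j$ with $h_j<0$.

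*Large lags.* Let $\ell\ge4j$. The sequence $v_n=\frac M{2\pi}\sin(2\pi(n-\ell/2)/M)$ is admissible. For it, the left side of (24) equals

$$\Delta(\ell)\operatorname{Re}h(e^{-2\pi i/M})\ge\Delta(\ell)-C_h\ell/M^2,$$

where $C_h$ depends only on $h$. For $0<m<M$,

$$\Delta(m)-(v_{\ell-j+m}-v_{\ell-j})=\Delta(m)\Big(1-\cos\frac{\pi(\ell-2j+m)}M\Big)\ge\frac{\ell^2}{\pi M^2}.$$

We may therefore lower $v$ by $\ell^2/(\pi M^2)$ on the residue class of $\ell-j$ and keep it admissible. As $h$ decays exponentially, for large $M$ this raises the left side of (24) by at least $|h_j|\ell^2/(2\pi M^2)$. Thus (24) holds for $\ell\ge\ell_0$, where $\ell_0$ does not depend on $M$.

*Small lags.* For each $\ell<\ell_0$, the inequality $\|f\|_1>\ell$ provides a finitely supported $v$ with $|\nabla v|\le1$ and $(f*\nabla v)_\ell>\ell$. Multiply $v$ by a constant slightly below one and periodize it. For large $M$, the result is admissible and satisfies (24).

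Let $\{v^i\}$ be the finite collection of all shifts of these sequences and their negatives, and put $u^i=h*v^i$. By (24), there is $\gamma<1$ such that

$$\gamma\max_j(u_n^j-u_m^j)\ge\Delta(n-m)\qquad\text{for all }n,m.$$

Following McShane's extension formula [15], define

$$T_i(\theta)=\min_{m\in\mathbb Z_M}\max_j\big[v_m^i-\gamma u_m^j+\gamma\theta^j\big].$$

This is the Shapley operator of a game in which the minimizer chooses $m$ and the maximizer then chooses the next state $j$. Admissibility gives $T_i(u_n)=v_n^i$. Hence $u=h*T(u)$ is a nonconstant periodic solution. ∎

**Corollary 1** *For every $d\ge1$, $\tau_{\rm game}(d)=D\alpha_\circ$, and all the relations in (2) hold.*

PROOF Lemmas 2 and 7, with (7), give the statements for games. Lemma 1 gives the evaluation margin. Theorems 1 and 2 bound the control margin. ∎

## V. Conclusion

Delay distinguishes policy evaluation, optimal control and zero-sum games, although one contraction proof covers all three when updates are immediate. Convexity keeps Q-learning stable beyond the limit for general contractions. Maximization makes it unstable before any fixed policy loses stability.

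We have not determined the exact value of $\tau_{\rm ctrl}(d)$. The constant $0.397$ was chosen so that the estimates can be checked by hand, and $\delta$ has not been made explicit. The counterexamples concern the noise-free iteration and use large models with discount factors close to one. The stochastic bound assumes a constant delay and martingale noise. Extending it to Markovian sampling, and deciding whether the factor $(1-\gamma)^{-2}$ in (19) can be reduced, remain open.
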